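\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,natbib}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\logit}{logit}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Is an Inattentive Electorate Better Than an Ignorant One?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rationally inattentive voter casts a better ballot than an ignorant one. We ask whether a majority of such voters elects a better candidate. We use the model of Hu and Li (2019), with a continuum of expressive voters who pay $\mu$ per unit of mutual information, and judge the winner by the median voter's utility, holding the distribution of platforms fixed. Suppose ideology enters utility additively. If its density is symmetric and unimodal, then for every distribution of platforms and news the election is at least as good as an uninformed one, and it falls short of a fully attentive one by at most $\mu\log 2$, the price of one bit. This constant is sharp. If the density can rise by a factor $\rho$ away from the median, both guarantees weaken by at most $\frac{\mu}{2}\log\rho$ for symmetric densities and $\mu\log\rho$ in general. Both coefficients are optimal, and for every $\rho>1$ attention can be strictly worse than ignorance. Under quadratic loss, where ideology is not additive, the shortfall from full attention is at most $\mu(3+\log\rho)$.
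\end{abstract}

\section{Introduction}
In 1925 Walter Lippmann likened the private citizen to a deaf spectator in the back row, and he saw no reason to expect that compounding individual ignorances could direct public affairs \citep{lippmann}. The standard reply is that individual errors cancel in a large electorate \citep{page}. Evidence from American presidential elections suggests that they do not cancel fully \citep{bartels}. When voters choose what to learn, there is little reason why they should, since each voter arranges his errors to suit his own politics.

This paper asks how much damage the uncancelled errors can do. In particular, can voters who follow the news as closely as they find worthwhile elect a worse government than voters who have no news at all?

We work in the model of \cite{huli}. Two candidates propose policies that are random from the voters' point of view, and voters learn about them at a cost of $\mu$ per unit of mutual information. Hu and Li show that in symmetric equilibria the errors cancel exactly, so that the winner is the one whom fully attentive voters would choose. In their setting an ignorant electorate can only toss a coin. Our question arises when one candidate is better on average, so that ignorance already selects something of value. Attention can destroy this value. A party that is usually the more moderate one, but occasionally fields an extremist, gives its own supporters a reason to keep watch. Watching produces false alarms, and false alarms cost votes. The other party's supporters need not watch and never defect, so the better party can lose every election.

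Our main result gives a sharp limit to this effect when ideology enters utility additively, as in Hu and Li's leading example. Suppose that the density of ideologies is symmetric and unimodal. Then \emph{the election serves the median voter at least as well as any deterministic rule for choosing the winner, less the attention cost that one person would pay to follow that rule} (Theorem \ref{thm_main}). The rule ``always elect the candidate who is better on average'' costs nothing, so the electorate is never worse than an ignorant one. The rule ``elect whoever is better given the news'' costs at most one bit, so the electorate is within $\mu\log2$ of a fully attentive one. These statements hold for every $\mu$ and every distribution of policies and news, and therefore in every equilibrium.

Polarization weakens the guarantee, but only logarithmically. Let $\rho$ be the largest factor by which the density of voters rises away from the median. The guarantee falls by at most $\frac\mu2\log\rho$ if the density is symmetric, and by at most $\mu\log\rho$ otherwise. Theorem \ref{thm_tight} shows that neither the entropy term nor the two coefficients can be improved. It also shows that for every $\rho>1$ there is an equilibrium in which a candidate always loses although he is better on average, and better with probability close to one. Theorem \ref{thm_general} drops additivity, at the price of a larger constant.

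The proof rests on a property of Shannon costs that appears to be new. Fix a state, and regard the probability of voting for a candidate as a function of the voter's ideology. This is a distribution function. We show that in the candidate's best state it is always skewed toward his own side, whatever the prior. Skewness lets us pass from the vote count to a mean, and the mean obeys an entropy inequality.

\subsection{Related Literature}
\paragraph{Elections with inattentive voters} The closest results are Theorems 1(i) and 2 of \cite{huli}, which give zero loss when both the environment and the strategies are symmetric. \cite{lihu} study the selection of politicians by three symmetric groups of capacity-constrained voters, and find that polarization has ambiguous effects. \cite{tabellini} study how inattention shapes platforms. We know of no earlier bound on the quality of an inattentive electorate's choice that is sharp and uniform over priors.

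\paragraph{Information aggregation} \cite{martinelli}, \cite{heese} and \cite{gomberg} study voters who acquire information because they may be pivotal. In \cite{ali}, pivotal inference can elect an inferior policy. Our voters make no such inference. \cite{vaeth} shows that exogenous noise biases elections toward the prior, and \cite{alipour} bound the welfare loss of voting rules under exogenous logit noise. Our voters also use logit rules, but each chooses his own intercept. With additive ideology and a symmetric density, the intercepts are the only source of loss.

\paragraph{Rational inattention} We rely on the solution of the individual problem by \cite{mckay} and \cite{cdl}. The switch-point representation in Section \ref{sec_switch} is due to \cite{wang}, who also computes the unconditional mean of the switch point and uses it for identification. We add its skewness in the best state and the entropy inequality. The interlacing argument behind the former is a finite case of the Markov--Krein correspondence \citep{kerov}. Our use of skewness is in the spirit of mean--median inequalities \citep{zwet}.

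\bigskip
Section \ref{sec_model} describes the model, Section \ref{sec_eqm} gives the main results, Section \ref{sec_general} treats general preferences, and Section \ref{sec_conclusion} concludes. Proofs are in the appendix.

\section{Baseline Model}\label{sec_model}
\subsection{Setup}
\paragraph{Primitives} A unit mass of voters have types $t\in\Theta=[-1,1]$, with distribution $F$, density $f$ and median zero. We set $f=0$ outside $\Theta$. Voter $t$ values policy $a$ at $u(a,t)$. Candidates $\alpha$ and $\beta$ choose from finite sets $A_\alpha\subset[-1,0)$ and $A_\beta\subset(0,1]$.

\paragraph{Election game} Candidates privately learn their preferences and simultaneously propose $a_\alpha$ and $a_\beta$. News $\omega$ is then drawn from a finite distribution that depends on the proposals. The case $\omega=(a_\alpha,a_\beta)$ is called \emph{exact news}. Voters attend to the news and vote, and the majority winner implements his proposal. In an equilibrium, candidates and voters best respond to each other.

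Our guarantees use only the voters' optimality. We therefore fix any strategies for the candidates, and let $\Prob$ be the induced distribution of news and $\Omega$ its support.

\paragraph{Voter's problem} Write
\[
\nu(\omega,t)=\E\left[u(a_\beta,t)-u(a_\alpha,t)\mid\omega\right],\qquad x(\omega)=\nu(\omega,0).
\]
Voting is expressive. Voter $t$ chooses the probabilities $m_t(\omega)$ of voting for $\beta$ to maximize $\E[m_t(\omega)\nu(\omega,t)]-\mu I$, where $\mu>0$ and $I$ is the mutual information between the news and his vote, in natural logarithms. Candidate $\beta$'s vote share is $S(\omega)=\int m_t(\omega)\,dF(t)$. His winning probability $w(\omega)$ is $0$, $1/2$ or $1$ according as $S(\omega)$ is below, at or above $1/2$.

\paragraph{Value of an election} Relative to always electing $\alpha$, the median voter's expected utility from the implemented policy is
\[
U=\E[w\,x].
\]
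We compare it with
\[
U_0=\max\{\E x,0\}\qquad\text{and}\qquad U_*=\E\max\{x,0\}.
\]
Under the assumptions below, these are the values of majority rule when voters have no news and when they absorb the news for free. All three values refer to the same distribution of platforms, and none deducts attention costs.

\paragraph{Polarization} The \emph{index} of $f$ is the smallest $\rho\ge1$ such that
\[
f(t)\le\rho f(t')\quad\text{whenever }|t'|\le|t|.
\]
We assume throughout that it is finite. It equals one exactly when $f$ is even and nonincreasing in $|t|$, as for uniform, triangular and truncated normal densities centered at zero. For two symmetric camps separated by a trough, it is the ratio of peak to trough. It also registers any asymmetry of $f$. The function
\begin{equation}\label{eq_g}
g(t)=\inf_{|t'|\le|t|}f(t')\quad\text{satisfies}\quad g\le f\le\rho g.
\end{equation}
It is even, nonincreasing in $|t|$, and positive near zero.

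\subsection{Rationally Inattentive Voters}
Let $L(s)=1/(1+e^{-s})$, let $\logit=L^{-1}$, and let $H(q)=-q\log q-(1-q)\log(1-q)$. A person who chooses $\beta$ exactly on an event $B\subseteq\Omega$ pays the attention cost $\mu H(\Prob(B))$.

Consider a voter with $\nu(\cdot,t)=\mu Y$, where $Y\not\equiv0$. By \cite{mckay} and \cite{cdl}, his unique optimal strategy is
\begin{equation}\label{eq_logit}
m=\frac{pe^{Y}}{1-p+pe^{Y}},\quad\text{where $p$ maximizes }\E\log(1-p+pe^{Y})\text{ on }[0,1].
\end{equation}
If $Y\equiv0$, the optimal strategies are the constants, and (\ref{eq_logit}) holds with $p$ arbitrary. In the linear models used below this happens for at most one type, for whom we take $p=1$. We need two consequences of (\ref{eq_logit}).

\begin{lem}\label{lem_foc}
Let $Y\not\equiv0$.
\begin{enumerate}[(i)]
\item If the optimal $p$ is below one, then $\E[e^Y/(1-p+pe^Y)]\le1$. A number $p\in(0,1)$ is optimal if and only if equality holds.
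\item If $Y'\ge Y$ in every state, then $p'\ge p$. Hence in every state the odds $m'/(1-m')\in[0,\infty]$ are at least $e^{Y'-Y}$ times the odds $m/(1-m)$.
\end{enumerate}
\end{lem}

\section{Equilibrium Analysis}\label{sec_eqm}
In this section ideology is additive, except possibly for voters whom no news could sway.

\begin{assm}\label{assm_add}
There is $\kappa>0$ such that for each $t\in\Theta$, either $\nu(\omega,t)=x(\omega)+\kappa t$ for all $\omega$, or both $\nu(\omega,t)$ and $x(\omega)+\kappa t$ have the strict sign of $t$ for all $\omega$.
\end{assm}

Additive partisanship is the specification of \cite{lindbeck} and \cite{lihu}. It also arises from $u(a,t)=-|t-a|$, the utility in Hu and Li's leading example. In that case Assumption \ref{assm_add} holds with $\kappa=2$, for all strategies and all news, whenever every feasible policy has $|a|\in[\underline a,3\underline a]$ for some $\underline a>0$. The first alternative applies for $|t|\le\underline a$ and the second for $|t|>\underline a$.

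\subsection{An Illustrative Example}
\begin{example}\label{ex}
Let $u(a,t)=-|t-a|$ and $\mu=.1$, and let news be exact. Candidate $\alpha$ proposes $-.5$. Candidate $\beta$ proposes $.45$ with probability $.95$ and $1$ otherwise. Thus $x$ is $.05$ or $-.5$, and $\E x>0$. An ignorant electorate chooses $\beta$ if the median voter is decisive.

Suppose that almost all voters belong to two equal camps, concentrated near $t=\pm.03$. The left camp prefers $\alpha$ in both states and pays no attention. The right camp gains $.11$ from $\beta$ in the first state and loses $.44$ in the second, so it keeps watch. By formula (\ref{eq_defect}) in the appendix, about $2.2$ percent of its members vote for $\alpha$ when $\beta$ is in fact moderate. Candidate $\beta$ then receives about $48.9$ percent of the vote, and he receives less when he is extreme. He always loses, so $U=0<U_0$.
\end{example}

Every voter in the example does at least as well with his own ballot as he would in ignorance. A guarantee for the electorate therefore cannot follow from individual optimality alone.

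\subsection{Switch-Point Representation}\label{sec_switch}
Measure payoffs in units of $\mu$, by setting $X=x/\mu$ and $\theta=\kappa t/\mu$. Under Assumption \ref{assm_add}, voter $\theta$ behaves as if $Y=X+\theta$. Write $m_\theta(y)$ for his probability of voting for $\beta$ when $X=y$; this is defined for all real $\theta$. Let $\varepsilon$ have distribution function $L$ and be independent of the news, and define
\[
M(s)=\E L(s+X),\qquad \tau(s)=s-\logit M(s),\qquad Z_y=\tau(\varepsilon-y).
\]
We call $Z_y$ the \emph{switch point} in state $y$. By the next lemma, the electorate votes as if each voter drew a copy of $Z_y$ and supported $\beta$ when his own type exceeded it.

\begin{lem}\label{lem_switch}
\begin{enumerate}[(i)]
\item The function $\tau$ is bounded and nondecreasing, and $m_\theta(y)=\Prob(Z_y\le\theta)$ for every value $y$ of $X$.
\item For every $B\subseteq\Omega$, we have $\E[Z_X\one_B]\le H(\Prob(B))-\E[X\one_B]$.
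\end{enumerate}
\end{lem}

The construction in part (i) and the case $B=\Omega$ of part (ii) are in \cite{wang}. With free attention the switch point would be $-X$. Part (ii) says that, on any event, inattention moves it against $\beta$ by at most the entropy of that event.

A bound on the mean of the switch point would suffice if voters were spread uniformly. Other densities require information about its shape.

\begin{lem}\label{lem_skew}
Let $h=\max X$ and $z(s)=\tau(s-h)$, so that $Z_h=z(\varepsilon)$. Then $\Phi(s)=z(s)+z(-s)$ satisfies
\[
0\le\Phi'(s)\le\tanh(s/2)\qquad\text{for all }s\ge0.
\]
\end{lem}

The number $\Phi(s)/2$ is the midpoint of two opposite quantiles of $Z_h$. It moves right as the quantiles move outward, so $Z_h$ is skewed to the right. In $\beta$'s best state, the votes he loses are thus spread far into his own side. A unimodal electorate has few voters there, whereas a polarized one has many.

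\subsection{Analysis}
Put $\gamma=1/2$ if $f$ is even, and $\gamma=1$ otherwise.

\begin{thm}\label{thm_main}
Under Assumption \ref{assm_add}, for every $\mu>0$ and every event $B\subseteq\Omega$,
\[
U\;\ge\;\E[x\one_B]-\mu H(\Prob(B))-\gamma\mu\log\rho .
\]
\end{thm}

The events $B=\emptyset$, $B=\Omega$ and $B=\{x>0\}$ give the two comparisons we set out to make.

\begin{cor}\label{cor_main}
Under Assumption \ref{assm_add}, with $\pi=\Prob(x>0)$,
\[
U_0-U\le\gamma\mu\log\rho\qquad\text{and}\qquad U_*-U\le\mu H(\pi)+\gamma\mu\log\rho .
\]
In particular, if $f$ is even and nonincreasing in $|t|$, then $U\ge\max\{U_0,\;U_*-\mu\log2\}$.
\end{cor}

The bounds do not depend on the number of policies, the size of the stakes, or the quality of the news. With $u(a,t)=-|t-a|$ they limit the extremism that inattention can put into office. When $\rho=1$, for instance, the expected distance of the winning policy from the center is at most $\min\{\E|a_\alpha|,\E|a_\beta|\}$.

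The next theorem shows that the bounds are sharp, even among equilibria of games whose candidates are identical.

\begin{thm}\label{thm_tight}
Consider games with $u(a,t)=-|t-a|$, exact news, purely office-motivated candidates, and three-point policy sets $A_\beta=-A_\alpha\subset[1/3,1]$. Fix $\eta>0$. In each case below, one can choose $\mu$, $A_\beta$ and a density $f$ of the stated kind so that some equilibrium has $\alpha$ winning for sure and has the stated property.
\begin{enumerate}[(i)]
\item For any $\pi\in(0,1)$ and uniform $f$: $|\Prob(x>0)-\pi|<\eta$ and $U_*-U>\mu(H(\pi)-\eta)$.
\item For any $\rho>1$ and some even $f$ of index $\rho$: $\Prob(x>0)>1-\eta$ and $U<U_0$.
\item For all large $\rho$ and some even $f$ of index $\rho$: $U_0-U\ge\mu\left(\frac12\log\rho-O(\log\log\rho)\right)$.
\item For all large $\rho$ and some $f$ of index $\rho$: $U_0-U\ge\mu\left(\log\rho-O(\log\log\rho)\right)$.
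\end{enumerate}
\end{thm}

By part (ii), $\rho=1$ is the only value of the index that guarantees that attention does no harm. All four constructions follow Example \ref{ex}, with a predictable candidate facing one who is sometimes far more extreme.

\subsection{Discussions}
\paragraph{Propaganda} Let Assumption \ref{assm_add} hold with $\rho=1$. The inequality $U\ge U_0$ says that $\E[wx]\ge0$ and $\E[(1-w)x]\le0$. A median voter who learned only the result of the election would therefore be willing to ratify it. Now let someone design the news, taking the distribution of platforms as given. Any joint distribution of platforms and winners that he can obtain from inattentive voters, he can also obtain from fully attentive ones, by announcing the intended winner and having ties resolved in that candidate's favor. Inattention gives him nothing beyond ordinary Bayesian persuasion \citep{kg,alonso}. By Theorem \ref{thm_tight}(ii), this can fail for any $\rho>1$.

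\paragraph{Unequal attention costs} Suppose that voters form finitely many groups. Each group has its own marginal cost, at most $\mu$, and its own density, with median zero and index at most $\rho$. Theorem \ref{thm_main} still holds, with $\gamma=1/2$ if all the densities are even. A candidate who has at most half of all votes has at most half in some group. Lemma \ref{lem_key} of the appendix applies to that group, and the rest of the proof is unchanged.

\section{General Preferences}\label{sec_general}
Without additivity, the weight of ideology can vary with the news, and the vote share need not be a function of $x$. The loss relative to full attention is nevertheless bounded by a multiple of $\mu$.

\begin{assm}\label{assm_gen}
There are $r\ge1$ and numbers $\kappa(\omega)>0$ such that
\[
\kappa(\omega)\le\frac{\nu(\omega,t)-x(\omega)}{t}\le r\kappa(\omega)\qquad\text{for all $\omega$ and all }t\in\Theta\setminus\{0\}.
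\]
\end{assm}

If the assumption holds at every policy profile, then taking conditional expectations shows that it holds, with the same $r$, for all strategies and all news. For $u=-(t-a)^2$ it holds with $r=1$. For $u=-|t-a|$ it holds with $r=1/\underline a$, where $\underline a$ is the smallest feasible $|a|$. It holds for some $r$ whenever $u$ is Lipschitz in $t$ and the environment satisfies the assumptions of \cite{huli}.

\begin{thm}\label{thm_general}
Under Assumption \ref{assm_gen}, the realized loss $\ell=\max\{x,0\}-wx$ satisfies
\[
\Prob\big(\ell\ge\mu(\log(2\rho r)+y)\big)\le\frac{4}{1+e^{y}}\qquad\text{for all }y\ge0 .
\]
Consequently $U_*-U\le\mu\,(3+\log(\rho r))$.
\end{thm}

Under quadratic loss, a symmetric unimodal electorate thus loses at most $3\mu$, whatever the candidates do. The coefficient of $\log\rho$ cannot be lowered, because the games in Theorem \ref{thm_tight}(iv) have $r\le3$.

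\section{Concluding Remarks}\label{sec_conclusion}
Our results concern how well an electorate chooses among the platforms that it is offered. They hold in every equilibrium, but they do not compare the platforms offered at different attention costs. In the equilibria of Theorem \ref{thm_tight}, for example, the winner does not propose his most centrist policy.

Two questions remain open. We do not know the best constant in Theorem \ref{thm_general}. Nor do we know whether a symmetric unimodal electorate can be worse than an ignorant one under quadratic loss with exact news; Theorem \ref{thm_general} shows only that the shortfall would be at most $3\mu$.

\appendix
\section{Omitted Proofs}
\subsection{Proofs of Section \ref{sec_model}}
\begin{proof}[Proof of Lemma \ref{lem_foc}]
The objective in (\ref{eq_logit}) is strictly concave, with derivative
\[
\E\left[\frac{e^Y-1}{1+p(e^Y-1)}\right].
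\]
Multiplying the derivative by $1-p$ gives $\E[e^Y/(1-p+pe^Y)]-1$, which proves (i). The derivative is strictly increasing in each value of $Y$, so $p'\ge p$. The odds in (\ref{eq_logit}) equal $e^Yp/(1-p)$, which completes (ii).
\end{proof}

\subsection{Proofs of Section \ref{sec_eqm}}
In this subsection $F$ and $f$ denote the distribution and density of $\theta$. Rescaling types preserves the median, the index and evenness.

\begin{proof}[Proof of Lemma \ref{lem_switch}]
Part (i): Since $L(s+\min X)\le M(s)\le L(s+\max X)$, the function $\tau$ takes values in $[-\max X,-\min X]$. If $X$ is constant, then $\tau\equiv-X$ and the claim is immediate. Otherwise $L'=L(1-L)$ gives
\[
\tau'(s)=\frac{\operatorname{Var}L(s+X)}{M(s)(1-M(s))}>0 .
\]
Consider the voter $\theta=\tau(s)$ and try $p=M(s)$. Then $\logit p+\theta=s$, so the strategy in (\ref{eq_logit}) is $L(s+X)$. Its mean is $p$, so $p$ is optimal by Lemma \ref{lem_foc}(i). Hence
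\[
m_\theta(y)=L(s+y)=\Prob(\varepsilon-y\le s)=\Prob(Z_y\le\theta).
\]
As $s$ runs over $\mathbb R$, this probability runs over $(0,1)$. By Lemma \ref{lem_foc}(ii), $m_\theta(y)$ is therefore $0$ below the range of $\tau$ and $1$ above it.

Part (ii): The function $M$ is the continuous distribution function of $\varepsilon-X$, so $V=M(\varepsilon-X)$ is uniform on $(0,1)$. By definition,
\[
Z_X=\varepsilon-X-\logit V .
\]
Independence gives $\E[\varepsilon\one_B]=0$. Among events of probability $q=\Prob(B)$, the integral of $\logit V$ is smallest on $\{V\le q\}$. Thus $\E[\one_B\logit V]\ge\int_0^q\logit v\,dv=-H(q)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_skew}]
Let $e^{h-X}$ take the values $1=c_1<\dots<c_n$, with probabilities $q_i>0$. Define
\[
Q_0(y)=\sum_i\frac{q_i}{c_i+y},\qquad Q_1(y)=\sum_i\frac{q_ic_i}{c_i+y}=1-yQ_0(y).
\]
Since $M(s-h)=e^sQ_0(e^s)$, we have
\begin{equation}\label{eq_z}
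z(s)=-h+\log\frac{Q_1(e^s)}{Q_0(e^s)} .
\end{equation}
On each interval $(c_k,c_{k+1})$, both $y\mapsto Q_1(-y)$ and $y\mapsto Q_0(-y)$ increase strictly from $-\infty$ to $+\infty$. Let $\xi_k$ and $\zeta_k$ be their respective zeros. Because $Q_1(-\zeta_k)=1>0$,
\[
c_k<\xi_k<\zeta_k<c_{k+1}.
\]
Over the common denominator $\prod_i(c_i+y)$, the numerators of $Q_0$ and $Q_1$ have degree $n-1$, so we have found all their zeros. Hence $Q_1(y)/Q_0(y)$ is a positive constant times $\prod_{k<n}(y+\xi_k)/(y+\zeta_k)$, and
\[
z'(s)=\sum_{k<n}\left[L(s-\log\xi_k)-L(s-\log\zeta_k)\right]=\int_{\mathcal J}L'(s-v)\,dv,
\]
where $\mathcal J\subset(0,\infty)$ is the union of the disjoint intervals $(\log\xi_k,\log\zeta_k)$. The function $L'$ is even, so
\[
\Phi'(s)=\int_{\mathcal J}\left[L'(s-v)-L'(s+v)\right]dv .
\]
For $s,v\ge0$ the integrand is nonnegative, since $L'$ decreases in the absolute value of its argument. Its integral over all $v>0$ is $2L(s)-1=\tanh(s/2)$.
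\end{proof}

The next lemma turns a defeat in the best state into a bound on the mean switch point.

\begin{lem}\label{lem_mean}
Let $h=\max X$. If $\int m_\theta(h)\,dF(\theta)\le1/2$, then $\E Z_h\ge-\gamma\log\rho$.
\end{lem}

\begin{proof}
By Lemma \ref{lem_switch}(i), the hypothesis says that $\E F(z(\varepsilon))\ge1/2$.

\medskip\noindent\textbf{Step 1: $f$ is even.} We use only that $z$ is bounded and nondecreasing and satisfies the conclusion of Lemma \ref{lem_skew}. The argument therefore applies also to $z$ plus a constant.

Pairing $s$ with $-s$ gives $\E Z_h=\int_0^\infty\Phi L'\,ds$, and turns the hypothesis into
\begin{equation}\label{eq_pair}
\int_0^\infty\left[F(z(s))-F(-z(-s))\right]L'(s)\,ds\ge0 .
\end{equation}
If $\Phi(0)\ge0$, then $\Phi\ge0$ and $\E Z_h\ge0$. So suppose that $z(0)<0$. The bracket in (\ref{eq_pair}) is then negative near $s=0$, because $f$ is positive near zero. It must be positive somewhere, so $\Phi$ has a zero $s_0>0$. Put $\theta_0=z(s_0)=-z(-s_0)>0$. By the monotonicity of $z$ and $\Phi$,
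\[
-\theta_0\le z(s)\le-z(-s)\le\theta_0\quad(0\le s\le s_0),\qquad
\theta_0\le-z(-s)\le z(s)\quad(s\ge s_0).
\]
With $g$ as in (\ref{eq_g}), we have $f\ge g(\theta_0)$ on $[-\theta_0,\theta_0]$ and $f\le\rho g(\theta_0)$ on $[\theta_0,\infty)$. Moreover $g(\theta_0)>0$, since otherwise the bracket would never be positive. Define
\[
J_-=-\int_0^{s_0}\Phi L'\,ds>0,\qquad J_+=\int_{s_0}^\infty\Phi L'\,ds .
\]
Then (\ref{eq_pair}) gives $J_-\le\rho J_+$. Since $\E Z_h=J_+-J_-$, it remains to show that
\begin{equation}\label{eq_log}
2(J_--J_+)\le\log(J_-/J_+)\qquad\text{whenever }J_->J_+ .
\end{equation}
If $J_-\le1/2$, this follows from $\log(J_-/J_+)\ge(J_--J_+)/J_-$. Suppose that $J_->1/2$. Integration by parts and Lemma \ref{lem_skew} give
\begin{align*}
J_+&=\int_{s_0}^\infty\Phi'\,(1-L)\,ds\le e^{-s_0},\\
J_-&=\int_0^{s_0}\Phi'\,(L-\tfrac12)\,ds\le\tfrac12\int_0^{s_0}\tanh^2(s/2)\,ds=\frac{s_0}2-\tanh\frac{s_0}2 .
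\end{align*}
The second line implies $s_0>1$, and then $s_0\ge2J_-+2\tanh\frac12\ge2J_-+\log2$. The first line now gives $J_+\le\frac12e^{-2J_-}\le J_-e^{-2J_-}$, which proves (\ref{eq_log}).

\medskip\noindent\textbf{Step 2: general $f$.} Write $m_\theta=m_\theta(h)$. As the median is zero, the hypothesis says that $\int_0^\infty(1-m_\theta)f\,d\theta\ge\int_{-\infty}^0m_\theta f\,d\theta$. By (\ref{eq_g}),
\begin{equation}\label{eq_rho}
\int_0^\infty\rho(1-m_\theta)\,g\,d\theta\ge\int_{-\infty}^0m_\theta\,g\,d\theta .
\end{equation}
Let $\delta=\log\rho$ and $d_\theta=m_\theta+\rho(1-m_\theta)$, which is nonincreasing in $\theta$. The comparison of odds in Lemma \ref{lem_foc}(ii) gives $m_{\theta-\delta}\le m_\theta/d_\theta$. Therefore
\[
1-m_{\theta-\delta}\ge\frac{\rho(1-m_\theta)}{d_0}\quad(\theta>0),\qquad m_{\theta-\delta}\le\frac{m_\theta}{d_0}\quad(\theta<0).
\]
With (\ref{eq_rho}), this yields $\int_0^\infty(1-m_{\theta-\delta})g\,d\theta\ge\int_{-\infty}^0m_{\theta-\delta}\,g\,d\theta$. Now $\theta\mapsto m_{\theta-\delta}$ is the distribution function of $Z_h+\delta$, and $g/\int g$ is an even density of index one. Step 1, applied to $z+\delta$ and this density, gives $\E Z_h+\delta\ge0$.
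\end{proof}

Truncation extends the conclusion to a defeat in any state.

\begin{lem}\label{lem_key}
Let $h$ be any value of $X$ at which $S\le1/2$. Then for every $B\subseteq\Omega$,
\[
\E[\min\{X,h\}\one_B]\le H(\Prob(B))+\gamma\log\rho .
\]
\end{lem}

\begin{proof}
Replace $X$ by $X'=\min\{X,h\}$, let voters reoptimize, and denote the new switch points by $Z'$. By Lemma \ref{lem_foc}(ii), $\beta$'s vote share weakly falls in every state. It is therefore at most $1/2$ at $h=\max X'$, and Lemma \ref{lem_mean} gives $\E Z'_h\ge-\gamma\log\rho$. We have $Z'_h\le Z'_{X'}$, and $Z'_h$ is independent of $B$. By Lemma \ref{lem_switch}(ii),
\[
-\gamma\log\rho\le\Prob(B)\,\E Z'_h\le\E[Z'_{X'}\one_B]\le H(\Prob(B))-\E[X'\one_B].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The function $w$ is the average of the indicators of $\{S>1/2\}$ and $\{S\ge1/2\}$. Let $W$ be either event. It suffices to show that
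\[
\E[X\one_B]-\E[X\one_W]\le H(\Prob(B))+\gamma\log\rho .
\]
If $W$ contains every state with $X>0$ and none with $X<0$, the left side is nonpositive.

Suppose that some state with $X>0$ lies outside $W$, and let $h>0$ be the largest value of $X$ outside $W$. By (\ref{eq_logit}), $S$ is a nondecreasing function of $X$, so $W=\{X>h\}$. Hence
\[
\E[X\one_B]-\E[X\one_W]\le\E[X\one_{B\setminus W}]\le\E[\min\{X,h\}\one_B],
\]
and Lemma \ref{lem_key} applies.

In the remaining case some state with $X<0$ lies in $W$. Exchange the candidates, replacing $X,\theta,W,B$ by $-X,-\theta,\Omega\setminus W,\Omega\setminus B$. Both sides of the desired inequality are unchanged, and we are in the previous case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tight}]
We first construct two-state examples, and then turn them into equilibria.

Let $X=h>0$ with probability $1-q$, and $X=-K<0$ with probability $q$. Formula (\ref{eq_z}) becomes
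\begin{equation}\label{eq_two}
Z_h=-h+\log\left(1+\frac{q}{(1-q)V+(e^{h+K}-1)^{-1}}\right),
\end{equation}
where $V=1-L(\varepsilon)$ is uniform. In particular $Z_h\in[-h,K]$. In state $h$, a voter $\theta>-h$ votes for $\alpha$ with probability
\begin{equation}\label{eq_defect}
n(\theta)=\frac1{1-q}\left[\frac{q}{e^{h+\theta}-1}-\frac1{e^{h+K}-1}\right],\quad\text{truncated to }[0,1].
\end{equation}
Let the density of $\theta$ be proportional to a function $\varphi$ on $[-T,T]$, with median zero and $T>\max\{h+1,K\}$. Then $\alpha$ has a strict majority in state $h$ if and only if
\begin{equation}\label{eq_win}
\int_0^Tn\,\varphi\,d\theta>\int_{-h}^0(1-n)\,\varphi\,d\theta .
\end{equation}
In each case below $\varphi=1$ on $(-h,0)$, so the right side is at most $h$.

Part (i): Let $\varphi\equiv1$ and $q=1-\pi$. The left side of (\ref{eq_win}) minus the right side is $\E Z_h$. By (\ref{eq_two}) and monotone convergence, as $K\to\infty$,
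\[
\E Z_h\to-h+\int_0^1\log\Big(1+\frac{1-\pi}{\pi v}\Big)dv=-h+\frac{H(\pi)}\pi .
\]
So (\ref{eq_win}) holds for any $h<H(\pi)/\pi$ and large $K$. The loss is $U_*-U=\mu\pi h$, and $\pi h$ can be taken arbitrarily close to $H(\pi)$.

Part (ii): Let $K=\log(1/q)$ and $h=\sqrt\rho\,qK$. Let $\varphi=1$ on $(-h,h)$ and $\varphi=\rho$ elsewhere. As $q\to0$, the bracket in (\ref{eq_defect}) is below one for $\theta\ge h$, and the left side of (\ref{eq_win}) is at least
\[
\rho\int_h^1n\,d\theta\ge\rho q\log\frac{1-e^{-1-h}}{1-e^{-2h}}-\frac{\rho q}{1-q}=\rho\,qK\,(1+o(1)).
\]
This exceeds $h$ for small $q$. Also $\E X=qK\left((1-q)\sqrt\rho-1\right)>0$ for small $q$, so $U_0>0=U$.

Part (iii): Define $h$ by $\rho=4h^2e^{2h}$, and let $q=1/h$ and $K=2h$, so that $\E X=h-3$. Let $\varphi=\rho$ where $h\le|\theta|\le h+1$, and $\varphi=1$ elsewhere. For large $h$ and $\theta\in[h,h+1]$,
\[
n(\theta)\ge\frac{e^{-2h-1}}h-\frac1{e^{3h}-1}\ge\frac{e^{-2h}}{3h}.
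\]
The left side of (\ref{eq_win}) is thus at least $4h/3$. Hence $(U_0-U)/\mu=h-3=\frac12\log\rho-O(\log\log\rho)$.

Part (iv): Define $h$ by $\rho=4h^2e^{h}$, and again let $q=1/h$ and $K=2h$. Let $\varphi=\rho$ on $[-h-1,-h]\cup[0,1]$, and $\varphi=1$ elsewhere. The median is zero and the index is $\rho$. For large $h$ we have $n\ge e^{-h}/(3h)$ on $[0,1]$, so (\ref{eq_win}) holds. Now $h-3=\log\rho-O(\log\log\rho)$.

Finally, take $\mu$ small and set $T=2/\mu$, so that $\theta=2t/\mu$. Let
\[
A_\beta=\{\tfrac23-\mu h,\ \tfrac23,\ \tfrac23+\mu K\}.
\]
Let $\alpha$ propose $-2/3$, so that $\beta$'s three policies give $X=h$, $0$ and $-K$. Let $\beta$ propose $2/3$ with a small positive probability, and divide the rest in the proportions $1-q$ and $q$. Each voter's optimal $p$ is unique, and hence continuous in these probabilities. By bounded convergence, $\alpha$ keeps a strict majority at $X=h$, and so he has one in all three states. The quantities in (i)--(iv) change arbitrarily little. Candidate $\alpha$ wins for sure and cannot do better. Every policy of $\beta$ is on the path of play and loses, so he cannot do better either. This is an equilibrium, whatever voters do off the path.
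\end{proof}

\subsection{Proofs of Section \ref{sec_general}}
\begin{proof}[Proof of Theorem \ref{thm_general}]
Put $R=\rho r$, $b=\log(2R)$, $X=x/\mu$ and $D=\kappa(\cdot)/\mu$. Here $f$ and $g$ refer to the original types.

\medskip\noindent\textbf{Step 1: a linear model.} Relabel voter $t$ as $\theta=t$ if $t\ge0$, and as $\theta=rt$ if $t<0$. Assumption \ref{assm_gen} gives $\nu(\cdot,t)/\mu\ge X+D\theta$. The density of $\theta$ is at most $\rho g(\theta)$ for $\theta>0$, and it equals $f(\theta/r)/r\ge g(\theta)/r$ for $\theta<0$. Let $m_\theta$ and $p_\theta$ solve (\ref{eq_logit}) for $Y=X+D\theta$. By Lemma \ref{lem_foc}(ii), these strategies give $\beta$ weakly fewer votes than the true ones. So $S(\omega)\le1/2$ implies
\begin{equation}\label{eq_R}
R\int_0^\infty(1-m_\theta(\omega))\,g(\theta)\,d\theta\ge\int_{-\infty}^0m_\theta(\omega)\,g(\theta)\,d\theta .
\end{equation}

\noindent\textbf{Step 2: if $S(\omega)\le1/2$, then $m_{\theta_\omega}(\omega)<1/2$ at $\theta_\omega=-b/D(\omega)$.} Suppose not. By Lemma \ref{lem_foc}(ii), $m_\theta(\omega)\ge L(b+D(\omega)\theta)$ for all $\theta\ge\theta_\omega$. Put $G(s)=g(s/D(\omega))$. Then (\ref{eq_R}) gives $\int_0^\infty\psi G\,ds\le0$, where
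\[
\psi(s)=L(b-s)\one_{\{s<b\}}-R\,L(-b-s).
\]
Since $R\,L(-b)<1/2$, the function $\psi$ is positive on $[0,b)$ and negative afterwards. Its integral is
\[
\log\left(R+\tfrac12\right)-R\log\left(1+\tfrac1{2R}\right).
\]
This is zero at $R=1$. Its derivative in $R$ is $\frac{3}{2R+1}-\log(1+\frac1{2R})>0$, so it is nonnegative. The function $G$ is nonincreasing, positive near zero, and zero for large $s$. Therefore
\[
\int_0^\infty\psi G\,ds=\int_0^\infty\psi\,(G-G(b))\,ds+G(b)\int_0^\infty\psi\,ds>0,
\]
a contradiction.

\medskip\noindent\textbf{Step 3: the tail bound.} Fix $y\ge0$, and suppose that $B=\{S\le1/2,\ X\ge b+y\}$ is nonempty. Let $\theta^*$ be the largest $\theta_\omega$ over $\omega\in B$, attained at $\omega^*$. Voter $\theta^*$ has $Y\ge X-b\ge y$ throughout $B$. By Step 2 he votes for $\beta$ at $\omega^*$ with probability below $1/2$, so (\ref{eq_logit}) gives $p_{\theta^*}<L(-y)$. Lemma \ref{lem_foc}(i) then yields
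\[
\Prob(B)\le e^{-y}+p_{\theta^*}(1-e^{-y})\le\frac2{1+e^y}.
\]
Exchanging the candidates gives the same bound for $\{S\ge1/2,\ X\le-b-y\}$. The event $\{\ell\ge\mu(b+y)\}$ lies in the union of these two events, which proves the first claim. Integrating it,
\[
\frac{U_*-U}{\mu}\le b+\int_0^\infty\min\Big\{1,\frac4{1+e^y}\Big\}dy=\log R+\log6+4\log\tfrac43<\log R+3 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Ali et al.(2024)]{ali} Ali, S. N., M. Mihm, and L. Siga (2024): ``The Political Economy of Zero-Sum Thinking,'' arXiv:2409.15946.
\bibitem[Alipour and Goyal(2026)]{alipour} Alipour, H., and M. Goyal (2026): ``Utilitarian Distortion Under Probabilistic Voting,'' arXiv:2602.11152.
\bibitem[Alonso and C\^amara(2016)]{alonso} Alonso, R., and O. C\^amara (2016): ``Persuading Voters,'' \emph{American Economic Review}, 106, 3590--3605.
\bibitem[Bartels(1996)]{bartels} Bartels, L. M. (1996): ``Uninformed Votes: Information Effects in Presidential Elections,'' \emph{American Journal of Political Science}, 40, 194--230.
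\bibitem[Caplin et al.(2019)]{cdl} Caplin, A., M. Dean, and J. Leahy (2019): ``Rational Inattention, Optimal Consideration Sets, and Stochastic Choice,'' \emph{Review of Economic Studies}, 86, 1061--1094.
\bibitem[Gomberg and Hoshino(2025)]{gomberg} Gomberg, A., and T. Hoshino (2025): ``Elections with Opinion Polls: Information Acquisition and Aggregation,'' working paper.
\bibitem[Heese(2022)]{heese} Heese, C. (2022): ``Information Frictions and Opposed Political Interests,'' working paper.
\bibitem[Hu and Li(2019)]{huli} Hu, L., and A. Li (2019): ``The Politics of Attention,'' arXiv:1810.11449.
\bibitem[Kamenica and Gentzkow(2011)]{kg} Kamenica, E., and M. Gentzkow (2011): ``Bayesian Persuasion,'' \emph{American Economic Review}, 101, 2590--2615.
\bibitem[Kerov(1998)]{kerov} Kerov, S. (1998): ``Interlacing Measures,'' \emph{American Mathematical Society Translations, Series 2}, 181, 35--83.
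\bibitem[Li and Hu(2022)]{lihu} Li, A., and L. Hu (2022): ``Electoral Accountability and Selection with Personalized Information Aggregation,'' arXiv:2009.03761.
\bibitem[Lindbeck and Weibull(1987)]{lindbeck} Lindbeck, A., and J. W. Weibull (1987): ``Balanced-Budget Redistribution as the Outcome of Political Competition,'' \emph{Public Choice}, 52, 273--297.
\bibitem[Lippmann(1925)]{lippmann} Lippmann, W. (1925): \emph{The Phantom Public}, Harcourt, Brace.
\bibitem[Martinelli(2006)]{martinelli} Martinelli, C. (2006): ``Would Rational Voters Acquire Costly Information?'' \emph{Journal of Economic Theory}, 129, 225--251.
\bibitem[Mat\v{e}jka and McKay(2015)]{mckay} Mat\v{e}jka, F., and A. McKay (2015): ``Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model,'' \emph{American Economic Review}, 105, 272--298.
\bibitem[Mat\v{e}jka and Tabellini(2021)]{tabellini} Mat\v{e}jka, F., and G. Tabellini (2021): ``Electoral Competition with Rationally Inattentive Voters,'' \emph{Journal of the European Economic Association}, 19, 1899--1935.
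\bibitem[Page and Shapiro(1992)]{page} Page, B. I., and R. Y. Shapiro (1992): \emph{The Rational Public}, University of Chicago Press.
\bibitem[Vaeth(2025)]{vaeth} Vaeth, M. (2025): ``Imprecision Attenuates Updating,'' arXiv:2504.02238.
\bibitem[van Zwet(1979)]{zwet} van Zwet, W. R. (1979): ``Mean, Median, Mode II,'' \emph{Statistica Neerlandica}, 33, 1--5.
\bibitem[Wang(2026)]{wang} Wang, H. (2026): ``Estimating a Rational Inattention Discrete Choice Model: A Semiparametric Approach,'' arXiv:2611.18479.
\end{thebibliography}
\end{document}
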